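# Severely Ill-Conditioned Hessian Log-Determinants Need Asymptotically as Many Function Values as the Full Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-free methods estimate the log-determinant of a $d\times d$ positive-definite Hessian from function values. We show that under severe ill-conditioning they cannot, in the worst case, save a fixed fraction of the evaluations needed to form the matrix. Suppose the eigenvalues are known only to lie in an interval with endpoint ratio $\kappa\ge d^{10}$. For fixed $\alpha<1$ and large $d$, every randomized adaptive estimator using $\alpha d^2/2$ exact values of a quadratic criterion has worst-case root-mean-square error $\Omega(d\log\kappa)$. The same order is attained with no evaluations, whereas about $d^2/2$ values give zero error. When $\log\kappa/\log d\to\infty$, we determine the whole error curve. In the limit of large $d$, followed by small failure probability, the optimal error is asymptotic to $\tfrac12(1-\sqrt\alpha)\,d\log\kappa$. Forming the Hessian on a random subspace attains it. The lower bounds also hold for arbitrary adaptive linear measurements.

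## I. Introduction

Hessian log-determinants measure the volume of confidence regions, score experimental designs, and enter the Laplace approximation to model evidence. When only function values are available, forming a $d\times d$ Hessian takes about $d^2/2$ evaluations. The log-determinant is a single number, so one may hope to obtain it for much less.

Zhang and Spall [1] pursue this aim with simultaneous perturbation stochastic approximation and stochastic Lanczos quadrature (SPSA-SLQ). Their error bound allows any spectral ratio $\kappa$, while their discussion of dimension and accuracy takes $\kappa$ bounded. Poorly identified parameters make $\kappa$ large. We ask how much any estimator can save in that case, even with exact values and a quadratic criterion.

Lower bounds are known on the number of matrix-vector products needed for rank [2], smallest eigenvalues [3], and spectral sums [4]. Since $d$ products determine the matrix, these give at most linear bounds on function values. Quadratic bounds for adaptive bilinear queries are known for rank over finite fields [5], [6], where each answer carries finitely many bits. For real linear measurements, [7] bounds the size of nonadaptive sketches of Schatten norms, and [8] bounds the number of adaptive rounds for matrix recovery.

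The closest determinant result we know is that of Rademacher and Vempala [9]. They show that $\Omega(d^2/\log d)$ membership queries are needed to approximate the volume of a polynomially conditioned parallelepiped within a factor $1+c$, for a small constant $c$. For exact function values, Kerger [10] and Dorn et al. [11] prove lower bounds for convex minimization. The closest method is that of [11], which integrates by parts on affine slices of a Wishart distribution. Lemma 3 below is a boundary-term counterpart of that device.

We prove a quadratic bound for errors as large as a constant fraction of the entire range of the log-determinant, and we obtain its leading constant. For $\kappa\ge d^9$ and $\sqrt d\le r<d$, an estimator using a fixed fraction less than $r^2/2$ exact values errs by more than $\tfrac12(d-r)\log(\kappa/d^9)$, with constant probability on some input. About $r^2/2$ values suffice for error $\tfrac12(d-r)\log\kappa+\mathcal O(d)$. Three examples transfer the lower bound to Fisher information, model evidence, and design selection. The lower bounds are asymptotic in $d$ and concern evaluations, not storage.

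## II. Problem Formulation

Let $\mathbb S^d$ be the real symmetric matrices with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. We write $\|\cdot\|_2$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. For known $0<\mu\le L$, put

$$
\mathcal H=\{H\in\mathbb S^d:\mu I\preceq H\preceq LI\},\qquad \kappa=L/\mu .
$$

The criterion is an unknown quadratic

$$
\Phi(\theta)=c_0+g^\top\theta+\tfrac12\theta^\top H\theta,\qquad H\in\mathcal H, \tag{1}
$$

and the target is $\mathcal L=\log\det H$. Exact evaluation of (1) satisfies Assumption 1 of [1], with no noise and zero fourth derivative. Any guarantee under that assumption must therefore cover (1).

An estimator evaluates $\Phi$ at no more than $Q$ points and returns $\widehat{\mathcal L}$. Each point, and the output, may be any Borel function of the earlier values and a random seed. Let $e_\delta(Q)$ be the infimum of those $e$ for which some estimator satisfies

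$$
\mathbb P(|\widehat{\mathcal L}-\mathcal L|>e)\le\delta\quad\text{for every criterion (1)}.
$$

The constant estimate $\tfrac d2\log(\mu L)$ has error at most $\tfrac d2\log\kappa$.

*Linear measurements.* For the lower bounds we set $c_0=0$ and $g=0$, so that $\Phi(\theta)=\tfrac12\langle\theta\theta^\top,H\rangle$. We then allow the estimator to request $\langle B,H\rangle$ for any $B\in\mathbb S^d$, at unit cost.

*Probabilistic tools.* Let $\mathcal W_p(m)$, $m\ge p$, be the law of $X^\top X$ for an $m\times p$ standard Gaussian matrix $X$. For $S\sim\mathcal W_p(m)$ we use the following facts [12, Ch. 3], [13, Thm. II.13].

- **(W1)** The density of $S$ is proportional to $(\det S)^{(m-p-1)/2}e^{-\operatorname{tr}S/2}$. Its trace is $\chi^2_{mp}$ and is independent of $S/\operatorname{tr}S$.
- **(W2)** $\det S$ is distributed as a product of independent $\chi_j^2$ variables, $j=m-p+1,\dots,m$.
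- **(W3)** $\mathbb ES^{-1}=I/(m-p-1)$ if $m>p+1$.
- **(W4)** $\mathbb P(\|S\|_2^{1/2}>\sqrt m+\sqrt p+x)\le e^{-x^2/2}$ for $x\ge0$.

We also use the Carbery–Wright inequality [14]. For a nonzero polynomial $f$ of degree at most two in a standard Gaussian vector,

$$
\mathbb P\big(|f|\le x\,(\mathbb Ef^2)^{1/2}\big)\le C\sqrt x,\qquad x>0, \tag{2}
$$

with $C$ independent of the dimension.

## III. Random-Subspace Estimator

The matching upper bound uses a simple nonadaptive estimator. Choose $1\le r\le d$ and a step $h>0$.

1. **Draw a subspace.** Let $U=[u_1,\dots,u_r]$ be a uniformly random $d\times r$ matrix with orthonormal columns.
2. **Form the restricted Hessian.** Evaluate $\Phi$ at $0$, at $\pm hu_i$, and at $h(u_i+u_j)$ for $i<j$. These $(r+1)(r+2)/2$ values determine $U^\top HU$ by finite differences.
3. **Use the midpoint for the rest.** Return $\widehat{\mathcal L}=\log\det(U^\top HU)+\tfrac12(d-r)\log(\mu L)$.

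For $r=d$ the estimate is exact. For $r=0$ we use the constant estimate.

**Lemma 1 (Subspace error).** *For $0<\delta<1$, with probability at least $1-\delta$,*

$$
|\widehat{\mathcal L}-\mathcal L|\le\tfrac12(d-r)\log\kappa+4d+5\log(2/\delta).
$$

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, and let $V$ contain the first $r$ eigenvectors. Interlacing and $H\succeq V\operatorname{diag}(\lambda_1,\dots,\lambda_r)V^\top$ give

$$
\det(V^\top U)^2\prod_{i\le r}\lambda_i\le\det(U^\top HU)\le\prod_{i\le r}\lambda_i .
$$

Write $U=X(X^\top X)^{-1/2}$ with $X$ standard Gaussian, so that $\det(V^\top U)^2=\det(V^\top X)^2/\det(X^\top X)$. Convexity gives $\mathbb E(\chi_j^2/j)^{-1/4}\le\mathbb E(\chi_1^2)^{-1/4}<2$. By (W2) and Markov's inequality, each of

$$
\det(V^\top X)^2\ge(\delta/2)^4\,16^{-r}\,r!,\qquad \det(X^\top X)\le\frac2\delta\,\frac{d!}{(d-r)!}
$$

fails with probability at most $\delta/2$. Together with $\binom dr\le2^d$, they imply $\det(V^\top U)^2\ge(\delta/2)^5\,32^{-d}$. Finally, each remaining $\log\lambda_i$ is within $\tfrac12\log\kappa$ of $\tfrac12\log(\mu L)$. ∎

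## IV. Log-Determinant Lower Bound

We hide a small multiple of the identity behind a random matrix of rank $r$. Lemmas 3 and 4 show that, with constant probability, no combination of the measurements is nearly supported on the null space of that matrix. Lemma 5 shows that the small multiple can then be changed almost undetectably. Theorem 1 combines these facts.

**Assumption 1.** *The parameters satisfy $\kappa\ge d^9$, $\sqrt d\le r\le d-1$, and $Q<D$, where $r$ is an integer and $D=r(r+3)/2$.*

Assumption 1 is in force through Theorem 1, and $d$ is sufficiently large. Every $o(1)$ tends to zero as $d\to\infty$, uniformly in $r$, $Q$, $\kappa$, and the estimator. Put $n=r+1$ and $\ell=\log d$. Rescaling $H$ shifts $\mathcal L$ by a known constant, so we take $L=6d$ and $\mu=6d/\kappa\le6d^{-8}$.

### A. Two Random Hessians

The set

$$
K=\{A\in\mathbb S^n:A\succeq0,\ \operatorname{tr}A=1\}
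$$

is a convex body of dimension $D$ in the trace-one hyperplane. Draw independently:

- $A$ from normalized surface measure on its boundary $\partial K$;
- $T\sim\chi^2_{r(r+3)}$;
- a uniformly random $d\times n$ matrix $U$ with orthonormal columns.

Almost surely $A$ has rank $r$. Let $a$ be a unit null vector of $A$, with random sign, and set

$$
M=T\,UAU^\top,\qquad u=Ua .
$$

Let $A'$ denote a uniform point of $K$.

**Lemma 2 (Distribution of $M$).**

(i) *$M$ has the law of $GG^\top$, where $G\in\mathbb R^{d\times r}$ has density*

$$
\rho(G)\propto\det(G^\top G)^{(r+3-d)/2}\,e^{-\|G\|_F^2/2}. \tag{3}
$$

(ii) *Given $M$, the vector $u$ is uniform on the unit sphere of $\ker M$.*

(iii) *There is a number $m_r$ such that, with probability $1-o(1)$, the nonzero eigenvalues of $M$ satisfy*

$$
\frac1{d\ell^2}\le\lambda_i\le5d,\qquad\Big|\sum_{i\le r}\log\lambda_i-m_r\Big|\le\ell^{2/3}. \tag{4}
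$$

(iv) *$\mathbb P(\|A'\|_2\le5/n)=1-o(1)$.*

*Proof.* Lebesgue measure on the trace-one hyperplane has eigenvalue density proportional to $\prod_{i<j\le n}|\lambda_i-\lambda_j|$. Within the hyperplane, the gradient of a simple smallest eigenvalue has constant norm $\sqrt{1-1/n}$. Surface measure on $\partial K$ is therefore obtained by setting $\lambda_n=0$. This gives the density

$$
\text{const}\cdot\prod_{i\le r}\lambda_i\prod_{i<j\le r}|\lambda_i-\lambda_j|
$$

on the simplex. By (W1), the nonzero eigenvalues of $M$ are distributed as those of $S\sim\mathcal W_r(r+3)$. Under (3), $G^\top G$ has this law too, again by (W1). Both $M$ and $GG^\top$ are orthogonally invariant, which proves (i).

Given $(T,A)$, the product of $U$ with an eigenvector matrix of $A$ is a uniform orthonormal frame. Its first $r$ columns determine $M$, and its last column is $u$. This proves (ii).

For (iii), the upper eigenvalue bound follows from (W4). The lower bound follows from $\mathbb E\operatorname{tr}S^{-1}=r/2$ and Markov's inequality. Since $\operatorname{Var}\log\chi_j^2=\mathcal O(1/j)$, (W2) gives $\operatorname{Var}\log\det S=\mathcal O(\ell)$. Apply Chebyshev's inequality with $m_r=\mathbb E\log\det S$.

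For (iv), $A'$ has the law of $S'/\operatorname{tr}S'$ with $S'\sim\mathcal W_n(n+1)$. With probability $1-o(1)$, $\|S'\|_2\le4.5n$ and $\operatorname{tr}S'\ge0.9n^2$. ∎

Let $W$ be an independent standard Gaussian vector in the Euclidean space $\mathbb S^d$. The two random Hessians are

$$
H_j=M+(2\mu+j\eta)I+tW,\quad j\in\{0,1\},\qquad \eta=d^{-31/4},\quad t=\mu/d^2. \tag{5}
$$

The term $tW$ is part of the Hessian, and all measurements remain exact. As in [8], it gives the answers a Gaussian density.

Fix the estimator's seed, and extend its rules arbitrarily to all answer sequences. By Gram–Schmidt orthogonalization and padding, we may assume it measures exactly $Q$ orthonormal matrices $B_i=B_i(y_1,\dots,y_{i-1})$, where $y_i$ is the $i$th answer. For $y\in\mathbb R^Q$, define the linear map

$$
\mathcal B_yX=\big(\langle B_i(y_1,\dots,y_{i-1}),X\rangle\big)_{i\le Q}.
$$

Suppose the input is $X+tW$ with $X$ fixed. Given the earlier answers, $\langle B_i,W\rangle$ is standard normal, because $B_i$ is orthogonal to the earlier measurements. Hence the answer vector has probability density

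$$
y\mapsto\varphi_t(y-\mathcal B_yX), \tag{6}
$$

where $\varphi_t$ is the density of $\mathcal N(0,t^2I_Q)$. We can therefore prove inequalities for a fixed linear map, apply them to $\mathcal B_y$, and integrate over $y$.

### B. Slices of the Trace-One Body

Let $N$ be a subspace of the traceless matrices in $\mathbb S^n$, with dimension $k\ge1$ and orthogonal projection $P_N$. It will represent the unmeasured directions.

**Lemma 3 (Slice inequality).** *If $w\ge0$ is continuous on the trace-one hyperplane and invariant under translation by $N$, then*

$$
\frac kD\,\mathbb E\big[w(A')\mathbf 1\{\|A'\|_2\le5/n\}\big]\le\mathbb E\big[w(A)f_N(A)\big], \tag{7}
$$

*where $f_N(A)=\min\{5,\ \sqrt2\,n\,\|P_N(aa^\top)\|_F\}$.*

*Proof.* Put $c_n=(1-1/n)^{-1/2}$. At a boundary point $A$ of rank $r$, the outward unit normal is $\nu=-c_n(aa^\top-I/n)$. For every $A_0\in K$,

$$
\langle A-A_0,\nu\rangle=c_n\,a^\top A_0a. \tag{8}
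$$

The divergence theorem for the field $A\mapsto A-I/n$ gives the constant-height identity (compare [15])

$$
D\operatorname{vol}(K)=\frac{c_n}n\operatorname{area}(\partial K). \tag{9}
$$

Index the parallel slices $K_z=K\cap(I/n+z+N)$ by traceless $z\perp N$. Orthogonal projection along $N$, restricted to $\partial K$, has Jacobian $\|P_N\nu\|_F$. For Borel $f\ge0$, the coarea formula reads

$$
\int_{\partial K}f\,\|P_N\nu\|_F=\int dz\int_{\partial K\cap K_z}f. \tag{10}
$$

For almost every $z$, the slice is empty or meets the interior of $K$. In the latter case its relative boundary is $\partial K_z=\partial K\cap K_z$. Applying (10) to the null set of lower-rank matrices shows that, for almost every such $z$, almost every point of $\partial K_z$ has rank $r$. At these points $P_N\nu\ne0$, by (8) with $A_0\in K_z$ positive definite. The outward unit normal within the slice is $P_N\nu/\|P_N\nu\|_F$.

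Suppose such a slice contains a matrix $A_0$ with $\|A_0\|_2\le5/n$. The divergence theorem within the slice gives

$$
k\operatorname{vol}(K_z)=c_n\int_{\partial K_z}\frac{a^\top A_0a}{\|P_N\nu\|_F}.
$$

The numerator is at most $5/n$. Since $A_0-A\in N$ and $K$ has diameter $\sqrt2$, it also satisfies

$$
a^\top A_0a=\langle A_0-A,P_N(aa^\top)\rangle\le\sqrt2\,\|P_N(aa^\top)\|_F .
$$

Consequently,

$$
k\operatorname{vol}\big(K_z\cap\{\|\cdot\|_2\le5/n\}\big)\le\frac{c_n}n\int_{\partial K_z}\frac{f_N}{\|P_N\nu\|_F}.
$$

This holds trivially if there is no such $A_0$. Multiply by $w$, which is constant on each slice, and integrate using (10). Division by (9) gives (7). ∎

### C. Measurements and the Null Space

Lemma 3 concerns the single null vector $a$. Because $u=Ua$ is a random direction in $\ker M$, it gives control over the entire null space. Let $P$ be the orthogonal projector onto the range of $M$.

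**Lemma 4 (No measurement isolates the null space).** *On input $H_0$, with probability at least $\tfrac15(1-Q/D)-o(1)$,*

$$
\|BP\|_F\ge\frac{\|B\|_F}{2d^2\ell^2}\qquad\text{for all }B\in\operatorname{span}\{B_1,\dots,B_Q\}. \tag{11}
$$

*Proof.* We may assume $Q\ge1$. For fixed $(T,U,y)$, apply Lemma 3 with

$$
\begin{aligned}
N&=\{Z\in\mathbb S^n:\operatorname{tr}Z=0,\ \mathcal B_y(UZU^\top)=0\},\\
w(A)&=\varphi_t\big(y-\mathcal B_y(TUAU^\top+2\mu I)\big).
\end{aligned}
$$

Here $k\ge D-Q$. By (6), $w(A)$, viewed as a function of $y$, is the density of the answers given $(T,U,A)$. It integrates to one for every $A\in K$. Integrate (7) over $y$ and average over $(T,U)$. With $b=\|P_N(aa^\top)\|_F$, Lemma 2(iv) gives

$$
1-\frac QD-o(1)\le\mathbb E\min\{5,\sqrt2\,nb\}\le5\,\mathbb P\Big(b\ge\frac1{d\ell}\Big)+\frac{\sqrt2}\ell. \tag{12}
$$

Let $B$ minimize $\|BP\|_F$ among matrices of unit Frobenius norm in the measured span, chosen as a Borel function of $(M,y)$. Put $x=\|BP\|_F$ and $B^\circ=(I-P)B(I-P)$. The block decomposition along $P$ gives

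$$
1-\|B^\circ\|_F^2=\|B-B^\circ\|_F^2\le2x^2. \tag{13}
$$

The answers depend only on $(M,W)$. By Lemma 2(ii), given $(M,y)$ we may write $u=\xi/\|\xi\|_2$, with $\xi$ standard Gaussian on $\ker M$. We have $\mathbb E(\xi^\top B^\circ\xi)^2\ge2\|B^\circ\|_F^2$, and $\|\xi\|_2^2\le2d$ with probability $1-o(1)$. By (2), with probability $1-o(1)$,

$$
|u^\top Bu|\ge\|B^\circ\|_F/(d\ell). \tag{14}
$$

Suppose that (14) holds and $b\ge1/(d\ell)$. By (12), this event has the probability claimed. Set

$$
Z=b^{-1}\,U\,P_N(aa^\top)\,U^\top .
$$

Then $\|Z\|_F=1$, and $\langle B,Z\rangle=0$ by the definition of $N$. Since $(I-P)U=ua^\top$, we also have $(I-P)Z(I-P)=b\,uu^\top$. Therefore

$$
b\,|u^\top Bu|=|\langle B^\circ,Z\rangle|=|\langle B-B^\circ,Z\rangle|\le\sqrt2\,x .
$$

If $x>1/2$, then (11) holds. Otherwise (13) gives $\|B^\circ\|_F\ge1/\sqrt2$, and the last display with (14) gives $x\ge1/(2d^2\ell^2)$. ∎

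### D. Absorbing a Shift of the Spectrum

Fix a linear map $\mathcal B:\mathbb S^d\to\mathbb R^Q$ given by orthonormal measurements. The derivative of $G\mapsto\mathcal B(GG^\top)$ and its adjoint are

$$
J_GE=\mathcal B(EG^\top+GE^\top),\qquad J_G^*c=2(\mathcal B^*c)\,G. \tag{15}
$$

Put $s=d^{-5/2}\ell^{-3}$. Let $\mathcal G(\mathcal B)$ be the set of $G$ whose singular values lie in $[d^{-1/2}\ell^{-1},\sqrt{5d}\,]$ and for which $\|J_G^*c\|_F\ge s\|c\|_2$ for all $c\in\mathbb R^Q$.

**Lemma 5 (Shift absorption).** *Uniformly over $\mathcal B$ and Borel functions $\psi\ge0$,*

$$
\int\psi\big(\mathcal B(GG^\top+\eta I)\big)\rho(G)\,dG\ge(1-o(1))\int_{\mathcal G(\mathcal B)}\psi\big(\mathcal B(GG^\top)\big)\rho(G)\,dG .
$$

*Proof.* On the open set where $G$ has full rank and $J_G$ is onto, define the smooth vector field

$$
v(G)=-J_G^+\,\mathcal B(I),\qquad J^+=J^*(JJ^*)^{-1}.
$$

Along its flow, $\mathcal B(GG^\top)$ has constant derivative $-\mathcal B(I)$. Also $\|\mathcal B(I)\|_2\le\sqrt d$.

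Consider the Frobenius ball of radius $s/4$ about a point of $\mathcal G(\mathcal B)$. By (15), $\|J_G-J_{G'}\|_2\le2\|G-G'\|_F$. Throughout the ball, therefore, $\|J_G^+\|_2\le2/s$, and the singular values of $G$ lie in $[(2\sqrt d\,\ell)^{-1},\sqrt{6d}\,]$. Differentiating $J^+$ gives

$$
\mathrm dJ^+=-J^+(\mathrm dJ)J^++(I-J^+J)(\mathrm dJ)^*(JJ^*)^{-1}.
$$

Since $G$ has at most $d^2$ entries, on the ball we obtain

$$
\|v\|_F\le\frac{2\sqrt d}s,\qquad\|\mathrm Dv\|_2\le\frac{16\sqrt d}{s^2},\qquad|\operatorname{div}v|\le\frac{16d^{5/2}}{s^2}.
$$

Moreover,

$$
\|\nabla\log\rho\|_F=\|{-G}+(r+3-d)\,G(G^\top G)^{-1}\|_F\le3d^2\ell .
$$

Since $2\eta\sqrt d/s<s/4$, a trajectory starting in $\mathcal G(\mathcal B)$ remains in its ball until time $\eta$. The time-$\eta$ flow $\Xi$ is thus a diffeomorphism from a neighborhood of $\mathcal G(\mathcal B)$ onto its image, and

$$
\mathcal B\big(\Xi(G)\Xi(G)^\top+\eta I\big)=\mathcal B(GG^\top).
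$$

By Liouville's formula, the logarithm below is the integral of $\operatorname{div}v+\langle\nabla\log\rho,v\rangle$ along the trajectory. Hence, for $G\in\mathcal G(\mathcal B)$,

$$
\left|\log\frac{\rho(\Xi(G))\,|\det\mathrm D\Xi(G)|}{\rho(G)}\right|\le\frac{17\,\eta\,d^{5/2}}{s^2}=17\,d^{-1/4}\ell^6=o(1).
$$

Restrict the left integral in the lemma to $\Xi(\mathcal G(\mathcal B))$ and change variables. ∎

### E. Total Log-Determinant Error

**Theorem 1 (Lower bound).** *Under Assumption 1, consider any randomized estimator making at most $Q$ adaptive, exact linear measurements. There is an $H\in\mathcal H$ for which*

$$
\mathbb P\big(|\widehat{\mathcal L}-\log\det H|>\Delta\big)\ge\frac1{10}\Big(1-\frac{2Q}{r(r+3)}\Big)-o(1), \tag{16}
$$

*where $\Delta=\tfrac12(d-r)\log(\kappa/d^9)$. In particular, (16) holds for estimators using $Q$ function values.*

*Proof.* Fix the seed. By (6) and Lemma 2(i), the answers on input $H_j$ have density

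$$
p_j(y)=\int\varphi_t\big(y-\mathcal B_y(GG^\top+(2\mu+j\eta)I)\big)\rho(G)\,dG .
$$

Let $q(y)$ be the integral for $p_0(y)$ restricted to $\mathcal G(\mathcal B_y)$. Then $p_0\ge q$. Lemma 5, applied for each $y$, gives $p_1\ge(1-o(1))q$.

If $M=GG^\top$ satisfies (4) and (11), every $B$ in the measured span obeys

$$
2\|BG\|_F\ge2\,d^{-1/2}\ell^{-1}\|BP\|_F\ge s\|B\|_F .
$$

By (15), $G\in\mathcal G(\mathcal B_y)$. Lemmas 2(iii) and 4 therefore imply

$$
\int\min\{p_0,p_1\}\ge(1-o(1))\int q\ge\frac15\Big(1-\frac QD\Big)-o(1). \tag{17}
$$

It remains to separate the log-determinants. Let $\mathcal E$ be the event that (4) holds and $\|W\|_F\le d^2$. It has probability $1-o(1)$. On $\mathcal E$,

$$
M+(\mu+j\eta)I\preceq H_j\preceq M+(3\mu+j\eta)I,
$$

so both matrices belong to $\mathcal H$. Since $3\mu\sum_{i\le r}\lambda_i^{-1}\le1$,

$$
\begin{aligned}
\log\det H_0&\le m_r+\ell^{2/3}+1+(d-r)\log(3\mu),\\
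\log\det H_1&\ge m_r-\ell^{2/3}+(d-r)\log\eta .
\end{aligned}
$$

Now $\eta/(3\mu)=(\kappa/d^9)\,d^{1/4}/18$ and $d-r\ge1$. For large $d$, the second bound exceeds the first by more than $2\Delta$. Their midpoint $z_*$ is nonrandom and satisfies, on $\mathcal E$,

$$
\log\det H_0<z_*-\Delta,\qquad\log\det H_1>z_*+\Delta. \tag{18}
$$

Write $\mathbb P_j$ for probability on input $H_j$. The output is a function of $y$, so

$$
\mathbb P_0(\widehat{\mathcal L}\ge z_*)+\mathbb P_1(\widehat{\mathcal L}<z_*)\ge\int\min\{p_0,p_1\}.
$$

Choose $j$ by a fair coin. By (17) and (18), the probability that $H_j\in\mathcal H$ and the error exceeds $\Delta$ is at least the right side of (16). This holds for every seed. Averaging over seeds gives a fixed $H\in\mathcal H$ satisfying (16). ∎

### F. Parameter Dependence and Evaluation Cost

**Theorem 2 (Optimal error).** *Let $d\to\infty$. In (a) and (b), let $Q=(\alpha+o(1))d^2/2$ with fixed $0\le\alpha<1$.*

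(a) *If $\kappa\ge d^{10}$, the smallest worst-case root-mean-square error (RMSE) over the criteria (1) is $\Theta(d\log\kappa)$, with constants depending only on $\alpha$.*

(b) *If $\log\kappa/\log d\to\infty$ and $0<\delta<1/10$ is fixed, then*

$$
1-\sqrt{\frac{\alpha}{1-10\delta}}-o(1)\le\frac{e_\delta(Q)}{\tfrac12d\log\kappa}\le1-\sqrt\alpha+o(1).
$$

*The two limiting bounds coincide as $\delta\to0$.*

(c) *Fix $0<\delta<1/2$ and $0<\varepsilon<1/2$, and let $\kappa\ge d^9$. Guaranteeing error at most $(\tfrac12-\varepsilon)\,d\log(\kappa/d^9)$ with probability $1-\delta$ requires $Q\ge c_\delta\varepsilon^2d^2$ for large $d$, where $c_\delta>0$ depends only on $\delta$.*

*Proof.* Suppose $\delta<1/10$ and $\sqrt{\alpha/(1-10\delta)}<\beta<1$. With $r=\lceil\beta d\rceil$, the right side of (16) tends to $(1-\alpha/\beta^2)/10>\delta$. Every estimator therefore has an input on which, with probability greater than $\delta$, its error exceeds

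$$
\tfrac12(1-\beta-o(1))\,d\log(\kappa/d^9). \tag{19}
$$

For (a), take $\delta=(1-\alpha)/20$, so that such a $\beta$ exists. The RMSE is at least $\sqrt\delta$ times (19), and $\log(\kappa/d^9)\ge\tfrac1{10}\log\kappa$. The constant estimate gives the upper bound.

For (b), let $\beta$ decrease to $\sqrt{\alpha/(1-10\delta)}$. If this number is at least one, the lower bound is trivial. The upper bound is Lemma 1 with $r=\max\{0,\lfloor\sqrt{2Q}\rfloor-2\}$.

For (c), the median of $k_\delta$ independent runs has failure probability at most $1/40$, for a suitable constant $k_\delta$. Apply Theorem 1 with $r=\lceil\varepsilon d\rceil$. For large $d$ it forces $k_\delta Q\ge D/2\ge\varepsilon^2d^2/4$. ∎

**Remark 1 (Polynomial conditioning is necessary).** We have not optimized the exponent $9$, but it cannot be replaced by a number below $2$. For (1), an exact Hessian-vector product costs $\mathcal O(d)$ values. By [1, Remark 1], Lanczos quadrature with one probe and depth $\lceil\sqrt\kappa\log d\rceil$ has RMSE $\mathcal O(\sqrt d\log d)$ when $\kappa\le d^{2-\varepsilon}$. This uses $o(d^2)$ evaluations. Our bounds thus do not conflict with the well-conditioned experiments in [1].

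## V. Applications

### A. Example 1: Fisher Information from Simulated Data

A sample likelihood carries different information from a value of its expectation, so this setting needs its own reduction. Let one observation be $(x,Y)$, where

$$
x\sim\mathcal N(0,I_d),\qquad Y\mid x\sim\mathcal N(x^\top R\,\theta,\,1).
$$

The symmetric positive-definite matrix $R$ is accessible only through the likelihood routine. The Fisher information per observation is $F=R^2$.

At the nominal parameter $\theta_0=0$, the law of the simulated data does not depend on $R$. Evaluating one observation's likelihood at any $\theta$ needs only the linear measurement $x^\top R\theta$. Let $Q$ count these single-observation evaluations, with arbitrary reuse of data.

Suppose $\mu I\preceq F\preceq LI$ with $\kappa\ge d^{18}$. Apply Theorem 1 to $R$, whose spectral ratio bound is $\sqrt\kappa$. For $r$ and $Q$ as in Assumption 1, some model forces an error in $\log\det F$ greater than $\tfrac12(d-r)\log(\kappa/d^{18})$, with the probability in (16).

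### B. Example 2: Bayesian Model Evidence

For an unnormalized posterior $e^{-\theta^\top H\theta/2}$, the Laplace formula is exact. The log evidence is $\tfrac d2\log(2\pi)-\tfrac12\log\det H$. Under Assumption 1, any method using $Q$ values of this unnormalized density has, on some input, log-evidence error greater than $\Delta/2$ with the probability in (16). This includes sampling methods that never estimate a derivative.

### C. Example 3: Choosing Between Two Designs

Zhang and Spall observe that the most accurate log-determinant estimator need not make the best selections. Selection is nevertheless subject to the same lower bound. Let one design have the known information matrix $e^{z_*/d}I$, with $z_*$ as in (18). Let the other have an unknown matrix $H\in\mathcal H$, accessible through $Q$ values of (1).

Under Assumption 1, (17) and (18) show that every selection rule loses more than $\Delta$ in true log-determinant on some input, with the probability in (16). This statement concerns general information matrices, not the particular sensor model of [1].

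## VI. Conclusion

For $\kappa\ge d^{10}$, attaining worst-case RMSE $o(d\log\kappa)$ takes $(1-o(1))d^2/2$ function values, even for noise-free quadratics. This is asymptotically the cost of forming the Hessian. For superpolynomial $\kappa$, forming the Hessian on a random subspace is optimal to leading order at every budget $\alpha d^2/2$ with $\alpha<1$, in the limit of small failure probability. In this regime, a matrix-free method may save storage, but it cannot save a fixed fraction of the evaluations.

Two questions remain open. The first is the smallest power of $d$ at which the quadratic cost begins, which lies between $2$ and $9$. The second is the exact leading constant at a fixed failure probability.
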